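# Nested Reachability in Timed and Pushdown Timed Automata: a Non-elementary Lower Bound and the Limit of Decidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first-order theory of the binary reachability of a timed automaton is decidable in elementary time. Its formulas constrain the two ends of a run, but not the configurations in between. We allow those configurations to be constrained by sets that are themselves defined by forward or backward reachability. The resulting logic is CTL with existential "previous" and "since" operators. These range over all runs into a configuration, and side conditions are checked throughout every delay.

Model checking timed automata against this logic is TOWER-complete, and it is TOWER-hard for one fixed automaton with two clocks. With three or more clocks and constants in binary, allowing $d\ge1$ nested past operators gives a $d$-EXPSPACE-complete problem. For pushdown timed automata, the problem is decidable with one clock. It is undecidable with two, even if the stack is a counter and past operators are not nested.

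## 1 Introduction

Timed automata [2] are finite automata with dense clocks that can be tested and reset. The region technique settles branching-time questions about their future in polynomial space [1]. It does not describe exactly which configurations are reachable. Suppose, for instance, that the only edge resets $y$ when $y=3$. The valuations reachable from $x=y=0$ are those in which $x-y$ is a nonnegative multiple of 3, and they do not form a union of regions.

Binary reachability supplies the missing description. Comon and Jurski [7] showed that this relation is definable in the additive theory of reals and integers. Dang [8] reproved this with his pattern technique and gave a decidable characterization for *pushdown timed automata* (PTAs). He concluded that mixed linear safety properties of PTAs are decidable [8, Theorem 2]. For timed automata, so is the whole first-order theory with the reachability predicate [8, Theorem 3].

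These results concern the ends of a run. Consider instead the requirement

> the system can shut down while passing only through configurations that it could also have reached without a fault.

Here the answer to one reachability question restricts the runs allowed in another. With a "since" operator, the requirement reads
$$\mathsf E\big(\ \mathsf E(\neg\mathit{fault}\ \mathsf S\ \mathit{init})\ \ \mathsf U\ \ \mathit{off}\ \big).$$
How far do the results of [8] extend to such nested questions? We answer this for CTL with existential past operators, as defined in Section 2.

* For timed automata the problem is decidable but not elementary. It is TOWER-complete, and hardness holds for a fixed two-clock automaton.
* With at least three clocks and binary constants, $d\ge1$ nested past operators give exactly $d$-EXPSPACE.
* For PTAs the problem is decidable with one clock. It is undecidable with two clocks, a unary stack and unnested past operators.

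There are two reasons to expect a lower complexity. The first is that patterns can be followed backwards as well as forwards [8, Lemma 9]. This disposes of the fractional parts of the clocks, but leaves their unbounded integral parts. The second is that an integral part moving up and down resembles a counter. Göller and Lohrey [15] showed that CTL over a one-counter process defines only sets of singly exponential period, however deeply it is nested. However, the steps of such a process are fixed in advance. A clock can take a step whose length is specified by a subformula.

Our lower bound exploits this difference through *scales*. A scale consists of three numbers whose multiples can be recognized by formulas. Given a scale, one clock can hold three bounded counters in its residues, while a second clock times the updates. We arrange that the duration of a counter computation is proportional to its number of increments. One past operator then recognizes the multiples of three new numbers, and these support exponentially larger counters.

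The closest earlier results have elementary complexity. Fränzle, Quaas, Shirmohammadi and Worrell [14] define the binary reachability of a timed automaton by a formula of exponential size. Together with [25], this makes its first-order theory elementary. Clemente and Lasota [6] extend definability to timed stacks. Quaas, Shirmohammadi and Worrell [22] place a parametric reachability logic between NEXPTIME and EXPSPACE. Dépernet and Lefaucheux [11] show that comparing sets of run durations is coNEXPTIME-complete. The doubly exponential times behind these lower bounds correspond to the first level of our hierarchy. We know of no earlier complexity bounds for the nested problem.

Our past operators are the branching ones of [20]. They differ from past operators that inspect the history of the current run, as in [3, 9]. Several of our ingredients are borrowed. Bounded counters are simulated by two clocks in [13, 16], Chinese remainder encodings are used for CTL in [15], and building a long yardstick from a short one goes back to Stockmeyer [24]. Our upper bound counts time units after the last reset of each clock, as in [14].

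Section 2 defines the logic. Section 3 bounds the periods of the sets it defines. Sections 4 and 5 construct scales, and Section 6 adds the stack. The main theorems are in Section 7, and Section 8 discusses further extensions.

## 2 Preliminaries

Let $\mathbb N=\{0,1,\dots\}$. Clocks take nonnegative real values. A *clock constraint* is a Boolean combination of comparisons $x\mathbin\#c$ and $x-y\mathbin\#c$, where $\#\in\{<,\le,=,\ge,>\}$ and $c\in\mathbb N$ is written in binary.

A PTA $\mathcal A$ has a finite set $S$ of states, clocks $x_1,\dots,x_k$, and finitely many edges. Each state has a clock constraint as its *invariant*. Each edge has a clock constraint as its *guard*, a set of clocks to reset, and a stack operation. The operation leaves the stack alone or replaces a specified top symbol by a word. Stack words end in a marker $\bot$, which occurs nowhere else and is never removed. The stack is *unary* if it has just one other symbol. A timed automaton has no stack.

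A *configuration* consists of a state, a clock valuation satisfying its invariant, and a stack word. A *progress transition* adds some $\delta>0$ to all clocks, with the invariant holding throughout. It *visits* the configurations obtained by adding any $\delta'\in[0,\delta]$. A *reset transition* takes an edge whose guard holds, and lasts no time. A *run* is a possibly empty sequence of consecutive transitions.

Formulas are built from states $s$ and clock constraints $c$:
$$\varphi::=s\mid c\mid\neg\varphi\mid\varphi\wedge\varphi\mid \mathsf{EX}\varphi\mid \mathsf E(\varphi\,\mathsf U\,\varphi)\mid \mathsf{EG}\varphi\mid \mathsf{EY}\varphi\mid \mathsf E(\varphi\,\mathsf S\,\varphi).$$
A *$\varphi$-run* is a run on which every visited configuration, including the ends, satisfies $\varphi$. A configuration $\alpha$ satisfies

* $\mathsf{EX}\psi$ if a reset transition leads from $\alpha$ to a $\psi$-configuration;
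* $\mathsf E(\varphi\,\mathsf U\,\psi)$ if a $\varphi$-run leads from $\alpha$ to a $\psi$-configuration;
* $\mathsf{EG}\varphi$ if a $\varphi$-run of infinite duration starts at $\alpha$;
* $\mathsf{EY}\psi$ if a reset transition leads from a $\psi$-configuration to $\alpha$;
* $\mathsf E(\varphi\,\mathsf S\,\psi)$ if a $\varphi$-run leads from a $\psi$-configuration to $\alpha$.

The *past depth* of a formula is the largest number of nested occurrences of the last two operators. *Model checking* asks, given $\mathcal A$, $s$ and $\varphi$, whether $\varphi$ holds in state $s$ with all clocks 0 and stack $\bot$.

Put $\exp_0(n)=n$ and $\exp_{d+1}(n)=2^{\exp_d(n)}$. The class $d$-EXPSPACE allows space $\exp_d(p(n))$ for a polynomial $p$, and hardness refers to polynomial-time reductions. The class TOWER allows time $\exp_{e(n)}(1)$ for an elementary function $e$, and hardness refers to elementary reductions. A TOWER-hard problem has no elementary algorithm [23].

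## 3 Clock Cells and Their Periods

In this section $\mathcal A$ is a timed automaton.

### 3.1 Cells

The *type* of a real number is the number itself if it is an integer, and otherwise the interval $(c,c+1)$, $c\in\mathbb Z$, that contains it. A *difference* is an expression $a-b$ with $a,b\in\{0,x_1,\dots,x_k\}$. Two valuations lie in the same *cell* if they give the same type to every difference. Equivalently, they have the same integral parts and the same *fractional order*, meaning the order among 0 and the fractional parts of the clocks. This is the equivalence of [8], applied to one valuation instead of a pair.

A reset maps a cell into a cell. As time passes, all valuations of a cell $C$ leave it for the same cell $\mathit{next}(C)$. If some clocks are integers, exactly those clocks move to the following type. Otherwise, the clocks with the largest fractional part become integers.

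The *cell graph* has a node $(s,C)$ whenever $C$ satisfies the invariant of $s$. It has a *progress edge* from $(s,C)$ to $(s,\mathit{next}(C))$ when both are nodes, and the *reset edges* induced by reset transitions. Every run traces a path whose nodes are exactly those it visits.

**Lemma 1.** *Every path in the cell graph is traced by a run that has one transition per edge and starts at any prescribed configuration of the first node. For a finite path, one may prescribe the final configuration instead.*

*Proof.* The first statement follows one edge at a time.

For the second we deform time, as in [4]. Let $f$ be an increasing bijection of $\mathbb R$ with $f(a+1)=f(a)+1$. Replace each valuation $v$ visited at time $\tau$ by the valuation with entries $f(\tau)-f(\tau-v_i)$, visited at time $f(\tau)$. Since $f(a)-f(b)$ has the same type as $a-b$, the result is a run tracing the same path.

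Suppose the original run ends with $v$ at time $T$, and let $v'$ lie in the cell of $v$. The assignments $T\mapsto T$ and $T-v_i\mapsto T-v_i'$, extended to integer translates, are well defined and preserve order. Linear interpolation gives an $f$ for which the new run ends with $v'$. ∎

As in [8], we sometimes adjoin a clock $x_0$ that starts at 0 and is never reset or tested. A *tick* is a progress edge into a cell where $x_0$ is an integer. A run has infinite duration exactly when its path has infinitely many ticks.

By Lemma 1 and induction, every formula is constant on each node and can be evaluated on paths instead of runs.

### 3.2 Periods

Let $M\ge2$. Two types are *$M$-equivalent* if they are equal, or if they differ by a multiple of $M$ and both lie in $(M,\infty)$ or both in $(-\infty,-M)$. There are $8M+1\le9M$ classes of types.

Write $C\equiv_MC'$ if every difference has $M$-equivalent types in $C$ and $C'$. We use the same notation for valuations. A formula is *$M$-periodic* if its truth depends only on the state and the $\equiv_M$-class. It is then periodic for every multiple of $M$ as well.

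**Lemma 2.** *Let $C\equiv_MC'$.*

*(1) The two cells have the same fractional order, and satisfy the same clock constraints with constants at most $M$.*

*(2) Applying $\mathit{next}$, or the same reset, to both cells gives $\equiv_M$-equivalent cells.*

*(3) $C$ is equivalent to a cell in which all clocks are at most $2kM$.*

*Proof.* (1) The number $\lfloor a\rfloor-\lfloor b\rfloor-\lfloor a-b\rfloor$ is 1 if $a$ has a smaller fractional part than $b$, and 0 otherwise. As $M\ge2$, its residue modulo $M$ determines it. The statement on constraints is immediate.

(2) By (1), $\mathit{next}$ advances the types of the same clocks in both cells, and this preserves $M$-equivalence of nonnegative types. Differences between two clocks do not change. After a reset, each difference is 0 or one of the old differences.

(3) Sort 0 and the clock values. While two consecutive values are more than $2M$ apart, subtract $M$ from all clocks above that gap. This preserves the class. ∎

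**Lemma 3.** *If $M$ bounds the constants of $\mathcal A$ and $\varphi,\psi$ are $M$-periodic, then so are $\mathsf{EX}\psi$, $\mathsf E(\varphi\,\mathsf U\,\psi)$ and $\mathsf{EG}\varphi$.*

*Proof.* By Lemma 2, a path from one node can be copied from any equivalent node, through equivalent nodes. When $x_0$ is adjoined, ticks are copied to ticks. ∎

### 3.3 Past Operators

Paths cannot be copied backwards in this way. We use a standard pumping fact instead.

**Lemma 4.** *In a graph with at most $N$ nodes, let some edges be called ticks. Suppose a path has $\ell\ge N^2\cdot N!$ ticks. Then for every $\ell'\ge N^2\cdot N!$ with $\ell'\equiv\ell\pmod{N!}$, some path with the same ends has $\ell'$ ticks.*

*Proof.* Any stretch with $N$ ticks contains a closed subpath with between 1 and $N$ ticks. So the path contains $N\cdot N!$ non-overlapping closed subpaths of this kind, and $N!$ of them have the same number $j$ of ticks. Repeating one of them $N!/j$ more times adds $N!$ ticks. Deleting $N!/j$ of them removes $N!$ ticks. Iterate. ∎

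**Lemma 5.** *Let $M$ bound the constants of $\mathcal A$, and let $\varphi,\psi$ be $M$-periodic. Put*
$$N=(|S|+1)(9M)^{(k+2)^2},\qquad M^+=N^2\cdot N!.$$
*Then $\mathsf E(\varphi\,\mathsf S\,\psi)$ and $\mathsf{EY}\psi$ are $M^+$-periodic.*

*Proof.* Let $\theta$ be either formula. We build a graph $G$ with at most $N$ nodes $(s,K)$, where $s\in S\cup\{*\}$ and $K$ is an $\equiv_M$-class over $x_0,\dots,x_k$. In the new state $*$, time may progress and any of $x_1,\dots,x_k$ may be reset. The other edges depend on $\theta$.

* For $\mathsf E(\varphi\,\mathsf S\,\psi)$, add an edge from $(*,K)$ to each $(s,K)$ satisfying $\varphi\wedge\psi$. Also add the edges induced by the cell graph between nodes satisfying $\varphi$.
* For $\mathsf{EY}\psi$, take each reset edge out of a node $(s,K)$ satisfying $\psi$, and move its source to $(*,K)$.

Each edge records its clock operation. By Lemma 2, $G$ is well defined and each of its paths can be realized by actual clock values.

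**Claim.** A configuration $(s,v)$ satisfies $\theta$ iff $G$ has a path from state $*$ with all clocks 0 to some $(s,K)$ such that

(a) in $K$, the clock $x_0$ is an integer and $x_1,\dots,x_k$ have the fractional order of $v$;

(b) each $x_i$ with $i\ge1$ is reset, and exactly $\lceil v_i\rceil$ ticks follow its last reset.

Here $\lceil\cdot\rceil$ is the usual ceiling. To prove the claim, take a run witnessing $\theta$. Precede it by a stay in $*$ that resets every $x_i$, $i\ge1$, at the time needed to produce the first valuation of the run. Choose the length of the stay so that the total duration $T$ is an integer. The ticks after the last reset of $x_i$ correspond to the $\lceil v_i\rceil$ integers in $(T-v_i,T]$. So (a) and (b) hold.

Conversely, realize a path satisfying (a) and (b). Its final configuration satisfies $\theta$. Its final valuation has the same ceilings and fractional order as $v$, so it lies in the cell of $v$. The claim follows.

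Now let $(s,v)$ satisfy $\theta$, and let $v'\equiv_{M^+}v$. The two valuations have the same fractional order. Put $u_i=\lceil v_i\rceil$ and $u_i'=\lceil v_i'\rceil$, and set $v_0=u_0=u_0'=0$. Then $u_i-u_j$ is $\lfloor v_i-v_j\rfloor$ or $\lceil v_i-v_j\rceil$, and the fractional order determines which. Hence $u_i-u_j$ and $u_i'-u_j'$ are either equal, or they have the same sign, are at least $M^+$ in absolute value, and are congruent modulo $M^+$.

Take a path given by the claim for $v$, and cut it at the edges where some clock is reset for the last time. Each piece after the first cut has $u_i-u_j$ ticks. Here $x_i$ is a clock last reset at the preceding cut and $x_j$ is one last reset at the following cut, with $j=0$ for the final piece.

The piece lies in the subgraph of $G$ whose edges reset no clock that has already had its last reset. If $u_i-u_j\ne u_i'-u_j'$, apply Lemma 4 in that subgraph to replace the piece by one with $u_i'-u_j'$ ticks. The last resets remain last resets, and the final node is unchanged. Summing over the pieces, $u_i'$ ticks now follow the last reset of $x_i$. By the claim, $(s,v')$ satisfies $\theta$. ∎

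## 4 Gadgets and Definable Delays

We now construct, for each $k\ge2$, a fixed timed automaton $\mathcal A_k$ with $k$ clocks. All its guards and invariants are *true*, and its timing is controlled by formulas.

One clock $z$ serves as the *register* and another, $t$, as the *timer*. Unless stated otherwise, $z$ is not reset, and any further clocks are reset together with $t$.

A *gadget* is a finite graph with an entry and an exit. Its edges may reset clocks. Each node $q$ has a *label* $\lambda_q$, which is a formula whose truth does not depend on the state. An *execution* is a run from entry to exit in which the label of the current node holds at every visited configuration. In particular, no time passes at a node whose label confines some clock to integers.

A *rest node* has $t=0$ as a conjunct of its label. Entries and exits are rest nodes. Joining them by edges gives sequences, nondeterministic choices and loops of gadgets.

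Although we use infinitely many gadgets, they have only finitely many underlying graphs. The automaton $\mathcal A_k$ contains a disjoint copy of each graph for each assignment of roles to the clocks. It also has a *hub* state $h_z$ for each clock $z$. Every state has one edge to $h_z$, which resets all clocks except $z$. The hub has an edge without resets to every state that is not a hub.

A set $P$ of nonnegative reals is *$d$-definable* if, for each clock $z$, some formula $P(z)$ of past depth at most $d$ holds exactly when the value of $z$ is in $P$. For a gadget $g$, let

* $\mathit{In}(g)$ be the set of $a$ such that some execution starts with $z=a$ and all other clocks 0;
* $\mathit{Out}(g)$ be the set of $a$ such that some execution starts with all clocks 0, and ends with $z=a$ and all other clocks 0.

**Lemma 6.** *If the labels of $g$ have past depth at most $d$, then $\mathit{In}(g)$ is $d$-definable and $\mathit{Out}(g)$ is $(d+1)$-definable.*

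*Proof.* Let $\Lambda=\bigvee_q(q\wedge\lambda_q)$, where $q$ ranges over the nodes of $g$. The executions are exactly the $\Lambda$-runs from entry to exit. The two formulas are
$$\mathsf{EX}\big(h_z\wedge\mathsf{EX}(\mathit{entry}\wedge\mathsf E(\Lambda\ \mathsf U\ \mathit{exit}))\big),$$
$$\mathsf{EX}\big(h_z\wedge\mathsf{EX}(\mathit{exit}\wedge\mathsf E(\Lambda\ \mathsf S\ (\mathit{entry}\wedge\textstyle\bigwedge_ix_i=0)))\big).\qquad∎$$

The gadget $\mathit{test}(P)$ is a single node labelled $t=0\wedge P(z)$. For a constant $c$, the gadget $\mathit{wait}(c)$ passes through a node labelled *true*, then a node labelled $t=c$, and then resets $t$. The next lemma lets us wait for a time that is too large to write down.

**Lemma 7.** *Let $P\subseteq\mathbb N$ be $d$-definable, with least positive element $T$. There is a gadget $\mathit{delay}(P)$ that can be executed from every value of $z$, and all of whose executions last exactly $T$. Its labels have past depth at most $d$, and its graph does not depend on $P$.*

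*Proof.* The set $P^-=\{a\ge0:a+1\in P\}$ equals $\mathit{In}(\mathit{wait}(1);\mathit{test}(P))$, so it is $d$-definable. The gadget passes through a node labelled $t=0\vee\neg P(t)$ and a node labelled $P^-(t)$. It then resets $t$ and performs $\mathit{wait}(1)$.

The first node allows exactly the delays $\delta<T$. The second allows no delay and requires $\delta+1\in P$. As $P$ consists of integers, the two conditions hold exactly when $\delta=T-1$. ∎

Evaluating $P(t)$ exchanges the roles of the clocks and resets the register. This happens on a separate run belonging to the subformula, so the register of the calling gadget is unaffected. For this reason two clocks suffice at every depth.

## 5 Scales and Their Growth

### 5.1 Three Counters in One Clock

A *scale* is a triple $(L_1,L_2,L_3)$ of positive integers. Put
$$L=\operatorname{lcm}(L_1,L_2,L_3),\qquad e_i=\operatorname{lcm}\{L_j:j\ne i\},\qquad n_i=L/e_i.$$
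The $n_i$ are its *capacities*, and the least capacity is its *width*. The scale is *$d$-definable* if the three sets $L_i\mathbb N$ are. A natural number $a$ *encodes* the counter values $(c_1,c_2,c_3)$, where $0\le c_i<n_i$, if
$$a\equiv c_1e_1+c_2e_2+c_3e_3\pmod L.$$

*Example 1.* For the scale $(2,3,5)$ we have $L=30$ and $(e_1,e_2,e_3)=(15,10,6)$. The number 52 encodes $(0,1,2)$. It is divisible by 2 but not by 3 or 5, so only the first counter is zero. Waiting 6 time units increments the third counter, and waiting 24 decrements it. Together these operations take 30 time units. ∎

A *counter program* has a finite nondeterministic control and three counters, with increments, decrements, and tests for zero and nonzero. Over a scale, counter $i$ ranges from 0 to $n_i-1$. An instruction that would leave this range blocks.

**Lemma 8.** *Fix a $d$-definable scale of width at least 2. Every counter program has a gadget whose executions from an encoding correspond exactly to its computations from the encoded values. The labels have past depth at most $d$, and the graph depends only on the program. A computation from $(0,0,0)$ to $(0,0,0)$ with $n$ increments lasts exactly $nL$.*

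*Proof.* The number $L_i$ divides $L$ and each $e_j$ with $j\ne i$. So it divides an encoding iff it divides $c_ie_i$. Since $\operatorname{lcm}(L_i,e_i)=L$, this happens iff $L$ divides $c_ie_i$, that is, iff $c_i=0$. Testing $L_i\mathbb N$ or its complement therefore implements the counter tests.

The sets $L\mathbb N$ and $e_i\mathbb N$ are intersections of sets $L_j\mathbb N$, so they are $d$-definable. By Lemmas 6 and 7, so is
$$Q_i=\mathit{In}\big(\mathit{delay}(e_i\mathbb N);\mathit{test}(L\mathbb N)\big)=\{a\ge0:a+e_i\in L\mathbb N\}.$$
As $n_i\ge2$, its least positive element is $L-e_i$.

To increment counter $i$, perform $\mathit{delay}(e_i\mathbb N)$ and then test that the counter is nonzero. To decrement it, test that it is nonzero and then perform $\mathit{delay}(Q_i)$. The tests fail exactly when the instruction should block.

In a computation from zero to zero, the increments and decrements of each counter can be paired. Every pair lasts $e_i+(L-e_i)=L$. ∎

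### 5.2 The Next Scale

Given a scale, let $B=\min(n_1,n_2)-1$, and for $i=1,2,3$ let
$$K_i=\operatorname{lcm}\{m:1\le m\le B,\ m\equiv i\!\!\pmod 5\}.$$
The *successor* of the scale is $(LK_1,LK_2,LK_3)$.

**Lemma 9.** *There is a constant $b^*$ with the following property. If a scale has width $b\ge b^*$, its successor has width at least $2^{b/8}$. If the scale is also $d$-definable, its successor is $(d+1)$-definable, by formulas that are longer by at most a constant factor.*

*Proof.* Let $\Pi_i$ be the product of the primes $p\equiv i\pmod5$ with $B/2<p\le B$. The only positive multiple of such a prime up to $B$ is $p$ itself. So $p$ divides $K_i$ and neither of the other $K_j$. Hence $\Pi_i$ divides the $i$th capacity of the successor, which is
$$\operatorname{lcm}(K_1,K_2,K_3)\,/\operatorname{lcm}\{K_j:j\ne i\}.$$

By the prime number theorem for arithmetic progressions [10], the sum of $\ln p$ over the primes $p\le X$ with $p\equiv i\pmod5$ is asymptotic to $X/4$. Thus $\ln\Pi_i\sim B/8$. Since $B+1\ge b$, we can choose $b^*\ge2$ so that $b\ge b^*$ implies
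$$K_i\ \ge\ \Pi_i\ \ge\ 2^{(B+1)/8}\ >\ 2B+1.$$
This proves the bound on the width.

For definability, consider the following program $\mathcal C_i$, started with all counters zero.

1. Increment both counters 1 and 2 some number $m\ge0$ of times. Keep $m\bmod5$, and whether $m=0$, in the finite control.
2. Choose one of two branches.
   * (a) Increment counter 3 once. If $m>0$, this may be skipped.
   * (b) Require $m\equiv i\pmod5$, and empty counter 2. Any number of times, transfer the $m$ units between counters 1 and 2, one unit at a time, until the source is zero. Then begin one more transfer, stop after at least one unit, and test that its source is still nonzero.
3. Empty all counters.

Step 1 can be completed exactly when $m\le B$. The possible totals of increments with branch (a) are therefore $1,\dots,2B+1$. With branch (b) they are the numbers
$$qm+\rho\qquad\text{with }q\ge2,\quad 0<\rho<m\le B,\quad m\equiv i\!\!\pmod5.$$

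No total is a multiple of $K_i$. Those of the first kind are positive and smaller than $K_i$, and those of the second kind are not divisible by the divisor $m$ of $K_i$.

Conversely, suppose $K_i\nmid n$. If $n\le2B+1$, branch (a) gives $n$. Otherwise some $m\le B$ with $m\equiv i\pmod 5$ does not divide $n$. The quotient of $n$ by $m$ is at least 2, so branch (b) gives $n$.

Let $g_i$ be the gadget of $\mathcal C_i$. By Lemma 8, $\mathit{Out}(g_i)=\{nL:n\in\mathbb N,\ K_i\nmid n\}$. Therefore
$$LK_i\mathbb N=L\mathbb N\setminus\mathit{Out}(g_i),\tag{1}$$
and this set is $(d+1)$-definable by Lemma 6. The program $\mathcal C_i$ does not depend on the scale. So the same graphs serve for every scale, and each new formula contains boundedly many copies of the old ones. ∎

### 5.3 The First Scales

Choose $m$ with $2^m\ge b^*$. Let $\sigma_0=(2^m,3^m,5^m)$, which has width $2^m$, and let $\sigma_{j+1}$ be the successor of $\sigma_j$.

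**Lemma 10.** *The scale $\sigma_j$ is $(j+1)$-definable in $\mathcal A_k$ for $k\ge2$. It is $j$-definable if $k\ge3$ and $j\ge1$. The formulas can be constructed in time $2^{O(j)}m^{O(1)}$.*

*Proof.* For an explicit constant $c$, the set $c\mathbb N$ is $\mathit{Out}$ of a loop around $\mathit{wait}(c)$. Hence $\sigma_0$ is 1-definable, and Lemma 9 gives the first statement.

For the second, it suffices to define $\sigma_1$ at past depth 1. We simulate $\mathcal C_i$ over $\sigma_0$, keeping the encoding in a third clock $u$ with $0\le u\le L$. This clock is not reset with the timer. The register only measures the duration.

The delays $e_i$ and $L-e_i$ are now explicit constants, so we use $\mathit{wait}$. We relabel its waiting node by $u\le L$, and attach a loop that passes through a node labelled $u=L$ and then resets $u$. The modified $\mathit{wait}(c)$ can always be executed, lasts $c$, and adds $c$ to $u$ modulo $L$.

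The zero test for counter $i$ is $Z_i(u)$, where
$$Z_i=\mathit{In}\big(\text{repeat }\mathit{wait}(L_i);\ \mathit{test}(\{L\})\big)=L_i\mathbb N\cap[0,L].$$
Here and below, "repeat" means zero or more times. The set $Z_i$ is 0-definable. A final edge of the simulation resets $u$.

All labels of this gadget have past depth 0, and its durations are those of $g_i$. Both sets on the right of (1) are thus 1-definable. The time bound holds because the constants have $O(m)$ bits and each successor multiplies the formula size by a constant. ∎

## 6 Adding a Pushdown Stack

Without a stack, one past operator enlarges the available counters by one exponential. With a stack, it removes the bound on them.

**Lemma 11.** *From a two-counter machine one can construct a PTA with two clocks and a unary stack, and a formula of past depth 1, such that the formula holds initially iff the machine halts from zero counters.*

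*Proof.* Use gadgets with register $x$ and timer $y$, whose edges may now operate on the stack. Edges into and out of hubs leave the stack alone. The formulas of Lemma 6 then describe executions that start, or respectively end, with the current stack. Let $H$ be the number of symbols above $\bot$.

Let $\mathit{Eq}$ be the $\mathit{Out}$ formula of the gadget
$$\text{check }H=0;\quad\text{repeat }(\mathit{wait}(1);\ \text{push}).$$
It has past depth 1 and holds exactly when $x=H$. For $p\in\{2,3\}$, define
$$\begin{aligned}\mathit{mul}_p&:\ \text{reset }x;\ \text{repeat }(\mathit{wait}(p);\ \text{push }p-1\text{ symbols});\ \text{test }\mathit{Eq},\\ \mathit{div}_p&:\ \text{reset }x;\ \text{repeat }(\mathit{wait}(1);\ \text{pop }p-1\text{ symbols});\ \text{test }\mathit{Eq}.\end{aligned}$$

Start at height $H$. After $j$ rounds of $\mathit{mul}_p$, the test reads $pj=H+(p-1)j$. It succeeds exactly when $j=H$, leaving height $pH$. After $j$ rounds of $\mathit{div}_p$, the test reads $j=H-(p-1)j$. So $\mathit{div}_p$ has an execution iff $p$ divides $H$, and it then leaves height $H/p$. The negated $\mathit{In}$ formula of $\mathit{div}_p$ therefore says that $p\nmid H$.

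Represent the counter values $c_1,c_2$ by $H=2^{c_1}3^{c_2}$, following Minsky [21]. The main gadget pushes one symbol and then follows the machine. It uses $\mathit{mul}_p$ for increments, $\mathit{div}_p$ for decrements, and a rest node labelled $p\nmid H$ for zero tests. Its exit is the halting instruction. Its $\mathit{In}$ formula has past depth 1 and is the required formula. ∎

**Lemma 12.** *Model checking is decidable for PTAs with one clock.*

*Proof.* Let $c\ge1$ bound the constants in the automaton and the formula. Consider the regions $\{0\},(0,1),\dots,\{c\},(c,\infty)$. Any two points of a region are related by an increasing, piecewise linear bijection of $[0,\infty)$ that has finitely many pieces and fixes $0,\dots,c$. Applied to clock values, this map and its inverse preserve runs, visited regions and infinite duration. So every formula depends only on the state, the region and the stack.

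Storing the region in the control gives a pushdown system. We include progress loops on the open regions. An infinite path is traced by a run of infinite duration iff it has infinitely many progress edges, and either resets the clock infinitely often or eventually stays in $(c,\infty)$. Necessity is clear. For sufficiency, let each progress from 0, and each progress within $(c,\infty)$, last $1/2$.

Every operator is now expressible in monadic second-order logic over the configuration graph of this pushdown system. That logic is decidable on such graphs [5]. ∎

## 7 The Limits of Automatic Verification

**Theorem 1.** *Model checking timed automata is in TOWER. For each fixed $d$, its restriction to past depth at most $d$ is in $d$-EXPSPACE.*

*Proof.* Let $n$ be the input size and $d$ the past depth. Let $M_0$ be the maximum of 2 and all constants in the input, and let $M_{j+1}=M_j^+$. Each $M_j$ divides $M_{j+1}$. By Lemmas 3 and 5, a subformula of past depth $j$ is $M_j$-periodic, and hence $M_d$-periodic.

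For some polynomial $p$ we have $\log M_{j+1}\le2^{p(n)\log M_j}$. The numbers $a_j=2p(n)\log M_j$ therefore satisfy $a_{j+1}\le2^{a_j}$. So $\log M_d\le\exp_d(a_0)$, where $a_0$ is polynomial in $n$.

Represent $\equiv_{M_d}$-classes by the bounded cells of Lemma 2(3), and evaluate subformulas recursively. The operators $\mathsf{EX}$ and $\mathsf U$ require a search for an edge or a path. The operator $\mathsf{EG}$ requires a search for a reachable cycle containing a tick.

For a past operator at a valuation $v$, search for the path described by the claim in Lemma 5, taking $M=M_d$. Condition (b) is checked with one tick counter per clock. The counter is cleared when the clock is reset, and stops growing once it exceeds $\max_i\lceil v_i\rceil$.

By Savitch's theorem, each search takes deterministic space polynomial in $n+\log M_d$, apart from recursive calls. The recursion has depth at most $n$. This proves the bound for fixed $d$. Since $d\le n$, it also proves membership in TOWER. ∎

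**Theorem 2.** *(1) For every $k\ge2$, model checking the fixed automaton $\mathcal A_k$ is TOWER-complete. Hardness holds even with a fixed bound on the constants in the formula.*

*(2) Let $d\ge1$. For past depth at most $d$, model checking $\mathcal A_k$ is $d$-EXPSPACE-complete when $k\ge3$, and $(d-1)$-EXPSPACE-hard when $k=2$.*

*Proof.* The upper bounds are Theorem 1. For hardness, take $m=r+4$ in Section 5.3, with $r\ge2$ and $2^m\ge b^*$. Then
$$\text{the width of }\sigma_j\text{ is at least }16\exp_{j+1}(r).$$
This is clear for $j=0$. If a width is at least $16E$ with $E\ge4$, Lemma 9 makes the next one at least $2^{2E}\ge16\cdot2^E$.

We use the standard simulation of a Turing machine by three counters, two for the halves of the tape and one for scratch work [21]. Applied to a universal machine, it gives one deterministic counter program $\mathcal U$ with the following properties. For a Turing machine $T$ and an input $w$, there is an easily computed binary word $\beta_1\cdots\beta_\ell$ of length $O(|w|)$. Started with this number in counter 1 and the other counters zero, $\mathcal U$ reaches its exit iff $T$ accepts $w$. If $T$ works in space $s\ge|w|$, the counters stay below $2^{cs}$, where $c$ depends only on $T$.

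Choose $j$ and $r$ with $cs\le\exp_j(r)$. Over $\sigma_j$, no increment of $\mathcal U$ is then blocked. For $\beta\in\{0,1\}$, let $\mathit{load}_\beta$ be the program that replaces $c_1$ by $2c_1+\beta$, using counter 2 and leaving it empty. Identify programs with their gadgets from Lemma 8, and put
$$P_\ell=\mathit{In}(\mathcal U),\qquad P_{i-1}=\mathit{In}\big(\mathit{load}_{\beta_i};\mathit{test}(P_i)\big)\quad(1\le i\le\ell).$$
This uses three more fixed graphs and completes the definition of $\mathcal A_k$.

We have $0\in P_0$ iff $T$ accepts $w$. The formula $P_0(x_1)$ has no greater past depth than the formulas for $\sigma_j$. Each $P_i$ occurs once in $P_{i-1}$, so the formula can be built in time $2^{O(j)}(r+|w|)^{O(1)}$.

For a language in $j$-EXPSPACE, we can take $r$ polynomial in $|w|$. Lemma 10 then gives (2). For a language in TOWER, we keep $r$ fixed and take $j$ elementary in $|w|$. This gives (1). ∎

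The two-clock bound does not rely on unreachable predecessors. In $\mathcal A_2$, every configuration outside the hubs is reachable from the initial one, and the runs used by our past operators never enter a hub.

**Corollary 1.** *Over a timed automaton, the set defined by any formula is effectively definable in the additive theory of reals and integers. Even over $\mathcal A_2$, the length of the shortest such definition has no elementary bound in the length of the formula.*

*Proof.* Every $\equiv_M$-class is definable in that theory, and the procedure of Theorem 1 determines which classes satisfy the formula.

For fixed $m$, the first entry $L_1$ of $\sigma_j$ is at least $\exp_j(1)$, whereas $L_1\mathbb N$ has a formula of size $2^{O(j)}$. The additive theory has quantifier elimination with elementary blow-up, in the language with integer part and congruences [25]. A subset of $\mathbb N$ defined in it is therefore ultimately periodic, with a period elementary in the length of its definition. The least period of $L_1\mathbb N$ is $L_1$. ∎

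Thus Theorem 3 of [8] remains true when nested reachability predicates are added, but no elementary procedure decides the extended theory. For PTAs, Lemmas 11 and 12 give the exact boundary in the number of clocks.

**Theorem 3.** *Model checking is decidable for PTAs with one clock. It is undecidable for PTAs with two clocks, even with a unary stack and past depth 1.*

The undecidability comes from constraining the middle of a run. With a unary stack, the discrete part of Dang's characterization is semilinear [17], so the first-order theory of unconstrained binary reachability is still decidable.

## 8 Conclusions, Discussions and Future Work

Using reachability sets as side conditions on runs keeps timed automata decidable. With three or more clocks, each nested past operator costs exactly one exponential. Two further extensions fail as direct consequences of known results.

The first is to quantify over stack words, as Theorem 3 of [8] does over clock values. Equivalence of nondeterministic generalized sequential machines with unary output is undecidable [18]. Place two such machines side by side in a PTA with clocks $x$ and $y$. A move that reads $a$ and writes $\ell$ letters becomes an edge that tests $y=\ell$, resets $y$ and pushes $a$. Accepting states have an edge, without resets, to a common state $f$ with invariant $y=0$.

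In $f$, the stack holds the reversed input and $x$ holds the output length. The machines differ iff some configuration in $f$ is reachable from exactly one of the two initial configurations. So that theorem does not extend to PTAs with general stacks, even for existential sentences with negation. Related results for untimed systems appear in [12].

The second is to replace nesting by recursion. For $P,Q\subseteq\mathbb N$, consider the gadget that waits, resets $t$, tests $P$, waits to a time at which $Q(t)$ holds, and resets $t$. Its $\mathit{Out}$ set is $P+Q$. Formulas with simultaneous least fixed points can therefore define the least solutions of equations over sets of numbers with union, intersection, addition and singleton constants. Emptiness of these solutions is undecidable [19]. Hence this extension is undecidable with two clocks and no stack.

Two questions remain open. For two clocks and a fixed past depth $d$, our bounds differ by one exponential. The lower bound also uses future operators to exchange the roles of the clocks, and we do not know the exact complexity when only past operators are allowed.
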